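# Optimal High-SNR Aggregation in Over-the-Air Federated Distillation with Equal Label Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated distillation (FD), a server collects an average soft prediction for each of $K$ classes. The transceiver of Hu, Yan, Zhang, Zhang and Letaief serves the classes one after another in $K^2$ slots, and its mean squared error (MSE) is inversely proportional to the signal-to-noise ratio (SNR). We study how far arbitrary encoders and decoders can improve on this at high SNR. The network is fixed, and the channel is constant, generic and known to all nodes. Suppose that the server has $N$ antennas and that $M$ single-antenna devices form $G$ equal clusters, each holding its own $c=K/G$ classes. We prove that the least worst-case MSE in $T$ slots is $\mathrm{SNR}^{-2T/((K-1)\tau)+o(1)}$, where
$$\tau=c+\frac KN\Big(1-\frac1\mu\Big).$$
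Here $\mu$ is the largest $x\le\max\{1,M/N\}$ for which $xI$ is a sum of $G$ orthogonal projections on some nonzero Hilbert space. For arbitrary overlapping label sets, we determine the exponent within a factor of two. We determine it exactly, with $\tau=c+(K-c)/N$, whenever $N$ devices share a label set of the largest size $c$.

**Index Terms**—Federated distillation, over-the-air computation, label skew, degrees of freedom, interference alignment.

## I. Introduction

Training a model across wireless devices (WDs) is often limited by the uplink. Federated distillation (FD) relieves this limit by exchanging class-wise averages of model outputs in place of model parameters [2]. The parameter server (PS) needs only a weighted sum of the reports for each class, and a multiple-access channel can form such sums in the air [3].

Hu *et al.* [1] combined these ideas for a multi-antenna PS. Their design gives each of the $K$ classes $K$ slots, equalizes the channels of the WDs, and combines the antennas with one beamformer. The antennas improve the constant in the mean squared error (MSE), but neither the slot count nor the decay with the signal-to-noise ratio (SNR). Under label skew, however, a WD may hold only a few classes. One can then hope to separate several class sums in the same slot. Zero-forcing cannot do so once each class has as many WDs as the PS has antennas, because one class already fills the receive space.

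Degrees of freedom (DoF) of wireless computation have been studied for compute-and-forward [4], for two-cell aggregation [5], and for networks with two transmitters and two receivers [6]. The closest results known to us concern the downlink. The authors of [7], [8] showed that the compound broadcast channel with $N$ antennas, $K$ users and at least $N$ states per user has $NK/(N+K-1)$ DoF. The authors of [9] solved a time-varying multicast X channel with overlapping demands. Our value $c+(K-c)/N$ is the uplink counterpart of these formulas, and on time-varying channels it is suggested by transposing linear downlink schemes. These results do not treat sums over a constant uplink. Nor do they give the answer for many clusters with fewer members than antennas, for which we know of no earlier general formula in either direction.

Three obstacles arise. First, the signals of one class must add correctly while their differences align with those of all other classes. Second, a WD with several classes must meet several such requirements through one channel vector. Third, small clusters span proper subspaces of the receive space. Even generic subspaces can be unevenly placed, and an exact answer has to account for this in both bounds.

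Our contributions are as follows. Throughout, the network and the channel are fixed, all nodes know the channel, and the SNR tends to infinity.

- We prove an MSE lower bound for all encoders and decoders. It is governed by how well the clusters' channel subspaces cover the receive space.
- We construct a transceiver for generic channels. It writes each channel vector as a value of a polynomial curve, so that the class sums become the residues of one rational function.
- For equal clusters with disjoint label sets, the two bounds have the same exponent for every number of clusters, WDs and antennas (Theorem 3).
- For arbitrary label sets, the exponents differ by less than a factor of two, and they agree when $N$ WDs share a largest label set (Theorem 2).

Several ingredients are borrowed. Nearly invariant sets of monomials come from interference alignment [10], [11], and layered discrete inputs are used in [12]. The partial-fraction structure is that of cross-subspace alignment [13]. The lower bound adapts the critical-subspace argument for Brascamp–Lieb inequalities [14]. The set of scalar sums of projections was found in [15], and the two dualities in our Lemma 1 are used in [15], [16]. Related piecewise DoF laws occur in multi-antenna interference channels [17].

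Section II gives the model, and Section III states the lower bound. Section IV presents the transceiver and the optimality results. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

### A. FD System

We consider one training round with an $N$-antenna PS, $M$ single-antenna WDs and $K\ge2$ classes. WD $i$ holds a nonempty set $\mathcal C_i$ of classes. Class $k$ is held by a nonempty set $\mathcal M_k$ of WDs. We write $c=\max_i|\mathcal C_i|$.

For each $k\in\mathcal C_i$, WD $i$ has a probability vector $\mathbf q_i^k\in\mathbb R^K$, its average soft prediction on that class. As in [1], the PS wants
$$\mathbf q^k=\sum_{i\in\mathcal M_k}\omega_i^k\mathbf q_i^k,\qquad k=1,\dots,K,\tag{1}$$
where $\omega_i^k>0$ is the share of the class-$k$ samples held by WD $i$.

The system has **equal label clusters** if the WDs form $G$ clusters of $s$ WDs each, the WDs of a cluster hold the same $c$ classes, and different clusters hold disjoint classes. Then $M=Gs$ and $K=Gc$.

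### B. Transmit Signal Design

WD $i$ maps its soft predictions to a signal $\mathbf x_i\in\mathbb C^T$ with $\|\mathbf x_i\|^2\le T\rho$. Here $T$ is the number of slots and $\rho$ is the SNR. The map may be any measurable function, and it may depend on all channels, label sets and weights. There is no other uplink.

### C. Soft Prediction Aggregation

The PS observes
$$\mathbf Y=\sum_{i=1}^M\mathbf h_i\mathbf x_i^\top+\mathbf Z\in\mathbb C^{N\times T},\tag{2}$$
where $\mathbf h_i\ne\mathbf 0$ and $\mathbf Z$ has independent $\mathcal{CN}(0,1)$ entries. It applies any measurable decoder to obtain estimates $\hat{\mathbf q}^k$.

## III. Problem Formulation and Error Analysis

### A. Problem Formulation

The least worst-case MSE is
$$D(T,\rho)=\inf_{\text{transceivers}}\ \sup_{\{\mathbf q_i^k\}}\ \sum_{k=1}^K\mathbb E\|\hat{\mathbf q}^k-\mathbf q^k\|^2.\tag{3}$$
We call a number $\tau>0$ an **achievable load** if, for every fixed $T$,
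$$D(T,\rho)\le\rho^{-\frac{2T}{(K-1)\tau}+o(1)}\qquad(\rho\to\infty).\tag{4}$$
The load is **necessary** if the reverse inequality holds, and **optimal** if both hold. The factor $2/(K-1)$ appears because a slot has two real dimensions and a probability vector has $K-1$. Thus $K/\tau$ is the number of class sums delivered in parallel.

The transceiver of [1] has $T=K^2$ and worst-case MSE of order $1/\rho$. If $\tau$ is optimal, the fewest slots giving MSE at most $\rho^{-1+o(1)}$ is
$$T_{\min}=\lceil (K-1)\tau/2\rceil.\tag{5}$$

### B. Error Analysis

***Assumption 1:*** The entries of $\mathbf H=[\mathbf h_1,\dots,\mathbf h_M]$ are algebraically independent over $\mathbb Q$.

We call such a matrix generic. The assumption holds almost surely whenever $\mathbf H$ has a density, as under Rayleigh fading with arbitrary path losses.

For subspaces $L_1,\dots,L_G$ and $U$ of $\mathbb C^N$, put
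$$d_g(U)=\dim(L_g+U)-\dim U.$$
This is the dimension of $L_g$ that remains after the PS projects out $U$.

***Theorem 1:*** The following hold for every channel.

(a) The load $\max\{c,K/N\}$ is necessary.

(b) Take $G$ sets of WDs such that the WDs within each set have the same label set, of size $c$. Let $L_g$ be the span of the channels of set $g$. If $\mu>0$ satisfies
$$\sum_{g=1}^Gd_g(U)\ge\mu\operatorname{codim}U\quad\text{for every subspace }U,\tag{6}$$
then the load $c+(K-cG/\mu)/N$ is necessary.

*Proof:* See Appendix A. ∎

To evaluate $\mu$, define
$$\Sigma_1=\{0,1\},\qquad\Sigma_2=\{0,1,2\},\qquad\Sigma_3=\{0,1,\tfrac32,2,3\}.$$
For $G\ge4$, let $x_0=0$ and $x_{j+1}=G/(G-x_j)$. This sequence increases to $\beta=(G-\sqrt{G^2-4G})/2$. Put
$$\Sigma_G=\{x_j:j\ge0\}\cup[\beta,G-\beta]\cup\{G-x_j:j\ge0\}.\tag{7}$$
By [15], $\Sigma_G$ consists of the $x$ for which $xI$ is a sum of $G$ orthogonal projections on some nonzero Hilbert space. Our proofs use only the explicit description. Let $\lfloor x\rfloor_G$ be the largest element of $\Sigma_G$ not exceeding $x$.

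***Lemma 1:*** Let $s\le N$. Split a generic $N\times Gs$ matrix into $G$ blocks of $s$ columns, with spans $L_1,\dots,L_G$. The largest $\mu$ satisfying (6) is $\lfloor Gs/N\rfloor_G$. For this $\mu$, equality holds in (6) at a subspace $W\ne\mathbb C^N$ for which all $d_g(W)$ are equal.

*Proof:* See Appendix B. ∎

## IV. Optimal Transceiver Design

In this section, we reduce the design to linear algebra over a subfield of $\mathbb C$ and solve the reduced problem by interpolation. We then discuss the complexity.

### A. Optimal Solutions

Split every class into $R$ streams. A pair $(i,\sigma)$ always means a stream $\sigma$ and a WD $i$ holding its class. Given a subfield $\mathbb F\subset\mathbb C$, symbols $u_{i\sigma}\in\mathbb F$ and precoders $v_{i\sigma}\in\mathbb C$, the noiseless output is
$$\mathbf y(u)=\sum_{i,\sigma}\mathbf h_iv_{i\sigma}u_{i\sigma}.\tag{8}$$
These outputs form an $\mathbb F$-vector space $\Gamma\subset\mathbb C^N$.

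***Proposition 1:*** Suppose that

1. $\mathbf y(u)=\mathbf 0$ implies $\sum_iu_{i\sigma}=0$ for every $\sigma$;
2. $\dim_{\mathbb F}(\Gamma\cap V)\le\nu\dim_{\mathbb C}V$ for every complex subspace $V$.

Then the load $\nu/R$ is achievable.

*Proof:* See Appendix C. ∎

The first condition says that the output determines the sums. The second says that no part of the receive space is overloaded. The next proposition provides both. In it, a bar denotes reduction modulo $W$.

***Proposition 2:*** Let $t\in\mathbb C$ be transcendental over $\mathbb F$, and let $W\subseteq\mathbb C^N$ have a basis in $\mathbb F^N$. Let $\delta\ge m\ge0$ and $\kappa\ge0$ be integers. Suppose that polynomials $\mathbf p_i\in\mathbb F[z]^N$, distinct nodes $a_\sigma\in\mathbb F$ and vectors $\mathbf b_\sigma\in\mathbb F^N$ satisfy the following conditions.

1. $\mathbf p_i(t)=\mathbf h_i$, $\deg\mathbf p_i\le\delta$ and $\deg\bar{\mathbf p}_i\le\delta-m$.
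2. $\mathbf p_i(a_\sigma)=\lambda_{i\sigma}\mathbf b_\sigma$ with $\lambda_{i\sigma}\ne0$, for every pair $(i,\sigma)$.
3. The vectors $\Psi(a_\sigma,\mathbf b_\sigma)$ are linearly independent, where
$$\Psi(a,\mathbf b)=\big(\mathbf b,a\mathbf b,\dots,a^{\kappa-1}\mathbf b,\ a^\kappa\bar{\mathbf b},\dots,a^{\kappa+m-1}\bar{\mathbf b}\big).\tag{9}$$

Then the precoders
$$v_{i\sigma}=\frac1{\lambda_{i\sigma}(t-a_\sigma)}\tag{10}$$
satisfy Proposition 1 with $\nu=\delta+\kappa$.

*Proof:* See Appendix D. ∎

The curve $\mathbf p_i$ passes through the true channel at $z=t$. At $z=a_\sigma$, the curves of all WDs sending stream $\sigma$ point in the same direction. The physical channels are never aligned, but this alignment at $a_\sigma$ is enough to identify the sum. Choosing the curves gives our two main results.

***Theorem 2:*** Suppose that Assumption 1 holds, and let the label sets be arbitrary. Put $n=\min\{N,\max_k|\mathcal M_k|\}$. Then the load
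$$\bar\tau=c+\max\Big\{0,\ \frac KN-\frac cn\Big\}\tag{11}$$
is achievable, and it is less than twice a necessary load. It is optimal in each of the following cases:

- $K/N\le c/n$.
- For some $G\ge1$ with $Gn/N\in\Sigma_G$, there are $G$ disjoint sets of $n$ WDs, each set having a common label set of size $c$.

In particular, if $N$ WDs share a label set of size $c$, the optimal load is $c+(K-c)/N$.

*Proof:* See Appendix E. ∎

***Theorem 3:*** Suppose that Assumption 1 holds and that the system has equal label clusters. For all positive integers $G,s,c,N$ with $K=Gc\ge2$, the optimal load is
$$\boxed{\ \tau^*=c+\frac KN\Big(1-\frac1\mu\Big),\qquad\mu=\max\big\{1,\lfloor M/N\rfloor_G\big\}.\ }\tag{12}$$

*Proof:* See Appendix F. ∎

Formula (12) has three simple regimes:
$$\tau^*=\begin{cases}c,&(G-1)s<N,\\ c+K/N-c/s,&Gs(N-s)\ge N^2,\\ c+(K-c)/N,&s\ge N.\end{cases}$$
Between them, $\mu$ follows a staircase. Enlarging the clusters leaves the exponent unchanged until $M/N$ reaches the next point of $\Sigma_G$.

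The transceiver is summarized below.

**Algorithm 1: Aggregation in one training round**

1. Construct the curves of Appendix E or F and form the precoders (10).
2. Each WD expands the first $K-1$ entries of $\omega_i^k\mathbf q_i^k$ into digits and packs them into symbols of $\mathbb F$.
3. In each slot, each WD sends a superposition of layers of precoded symbols, as in Appendix C.
4. The PS decodes the noiseless output of every layer and reads off the digit sums.
5. The PS adds the digit sums with their place values.

### B. Complexity Analysis

For a fixed system and a fixed loss in the exponent, each WD sends $O(\log\rho)$ layers per slot. Exhaustive decoding examines at most $\rho^N$ candidates per slot. The $o(1)$ in (4) depends on the channel and on the system size, and the SNR needed to approach the limit may be very large. The construction identifies the limit, and we make no claim about its performance at practical SNR.

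## V. Numerical Results

This section evaluates (5) and (12); it contains no simulations. We take $K=10$ and $M=50$, as in [1], where a round uses 100 slots.

### A. Effect of the Number of Antennas

Let the WDs form five clusters of ten, with two classes per cluster. As a benchmark, zero-forcing serves $\min\{G,\lceil N/s\rceil\}$ clusters at a time. We give the benchmark ideal coding and time sharing.

| $N$ | $\mu$ | Zero-forcing load | Optimal load | $T_{\min}$ |
|---|---|---|---|---|
| 1 | 5 | 10 | 10 | 45 |
| 5 | 5 | 10 | 3.6 | 17 |
| 10 | 5 | 10 | 2.8 | 13 |
| 12 | 4 | 5 | 2.625 | 12 |
| 13 | 15/4 | 5 | 100/39 | 12 |
| 20 | 5/2 | 5 | 2.3 | 11 |
| 38 | 5/4 | 2.5 | 39/19 | 10 |
| 41 | 1 | 2 | 2 | 9 |

With the five antennas of [1], 17 slots reach its error exponent and 16 do not. The reduction from 100 to 45 comes from using both quadratures and dropping a redundant entry. The reduction from 45 to 17 comes from alignment.

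### B. Effect of the Label Distribution

If one WD holds all $K$ classes, Theorem 2 gives the optimal load $K$ for every $N$. Serving the classes separately then loses nothing in load. The gain is also small whenever some WD holds most classes, which is typical of the Dirichlet partition used in [1].

In contrast, let $N=5$ and let each of at least 181 WDs hold exactly two of the ten classes. One of the 45 pairs is then held by five WDs. The optimal load is therefore 3.6, however the pairs are assigned.

## VI. Conclusions and Future Directions

For equal label clusters and a known generic channel, we determined the optimal high-SNR error exponent of class-wise aggregation in over-the-air FD. For general label sets, we determined it within a factor of two, and exactly under the conditions of Theorem 2.

Several questions remain. We do not know the exact load for all unequal clusters or all overlapping label sets. It would also be useful to know how much of the gain survives at moderate SNR or with imperfect channel knowledge. Finally, our results concern the aggregation error in one round, and its effect on test accuracy needs a separate analysis.

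## Appendix A: Proof of Theorem 1

Suppose that $D(T,\rho)<\rho^{-E}$ along a sequence $\rho\to\infty$, and take transceivers meeting this bound. Fix $0<E'<E$ and put $\theta=2T/((K-1)E')$. It suffices to show that $\theta$ is at least each of the stated loads.

*Step 1: Discrete inputs.* Put
$$\epsilon=\rho^{-E'/2},\qquad Q=\Big\lfloor\frac{\min_{i,k}\omega_i^k}{K\epsilon}\Big\rfloor,\qquad\ell=(K-1)\log Q.$$
Then $T\log\rho/\ell\to\theta$. Draw independent uniform vectors $\mathbf m_i^k\in\{0,\dots,Q-1\}^{K-1}$. Let $\epsilon\mathbf m_i^k/\omega_i^k$ be the first $K-1$ entries of $\mathbf q_i^k$. These entries are at most $1/K$, so they define a probability vector.

Write $\mathbf m_i=(\mathbf m_i^k)_{k\in\mathcal C_i}$, and let $\mathbf S$ collect the $K$ sums $\sum_i\mathbf m_i^k$. These sums are independent, and each has entropy between $\ell$ and $\ell+O(1)$. Rounding the estimates recovers $\mathbf S$ with error probability at most $4\rho^{-E}/\epsilon^2=o(1)$. Fano's inequality gives
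$$I(\mathbf S;\mathbf Y)\ge K\ell-o(\ell).\tag{13}$$

Given the other WDs' messages, $\mathbf S$ determines $\mathbf m_i$, and $\mathbf Y$ reduces to $\mathbf x_i$ plus white Gaussian noise. Hence
$$I(\mathbf m_i;\mathbf x_i+\mathbf n)\ge|\mathcal C_i|\ell-o(\ell).\tag{14}$$
This holds for white Gaussian $\mathbf n$ of any fixed positive variance. Indeed, adding independent noise does not reduce the output entropy, and it increases the noise entropy by a constant.

The left side of (14) is at most $T\log\rho+O(1)$, and that of (13) is at most $NT\log\rho+O(1)$. This proves (a).

*Step 2: Entropy of the interference.* Let $\mathbf Y_U$ be the orthogonal projection of the columns of $\mathbf Y$ onto $U^\perp$. With $h$ denoting differential entropy, define
$$\psi(U)=\lim h(\mathbf Y_U\mid\mathbf S)/\ell,\qquad\psi(\mathbb C^N)=0.$$
The ratios are nonnegative and uniformly bounded. We take all limits along one nonprincipal ultrafilter, so that they exist simultaneously.

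The function $\psi$ is submodular:
$$\psi(U)+\psi(U')\ge\psi(U+U')+\psi(U\cap U').$$
To see this, extend a basis of $U^\perp\cap U'^\perp$ to bases of $U^\perp$ and $U'^\perp$, and apply submodularity of entropy. Changes of basis contribute only constants. Also, $h(\mathbf Y)\le NT\log\rho+O(1)$ and (13) give
$$N\theta\ge K+\psi(0).\tag{15}$$

We next show that
$$\psi(U)-\psi(U+L_g)\ge c\,(d_g(U)-1).\tag{16}$$
This is trivial if $d_g(U)=0$. Otherwise choose a set $J$ of $d_g(U)$ WDs of set $g$ whose channels form a basis of $(U+L_g)/U$. Let $\mathbf O$ collect the messages of the WDs outside $J$. Let $\mathbf Y'$ be the projection of $\mathbf Y$ onto $(U+L_g)\cap U^\perp$.

Given $\mathbf O$, the matrix $\mathbf Y_{U+L_g}$ is a known signal plus noise independent of $(\mathbf Y',\mathbf S)$. Therefore
$$\begin{aligned}h(\mathbf Y_U\mid\mathbf S)-h(\mathbf Y_{U+L_g}\mid\mathbf S)&\ge h(\mathbf Y'\mid\mathbf S,\mathbf O)\\&\ge h(\mathbf Y'\mid\mathbf O)-H(\mathbf S\mid\mathbf O)\\&\ge\sum_{i\in J}I(\mathbf m_i;\mathbf Y'\mid\mathbf O)-c\ell-O(1).\end{aligned}$$
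The last line uses the independence of the messages and the fact that only $c$ class sums are unknown given $\mathbf O$. From $\mathbf Y'$ and $\mathbf O$, zero-forcing yields each $\mathbf x_i$, $i\in J$, in noise of fixed variance. Thus (14) proves (16).

*Step 3: A chain of subspaces.* Put $r(U)=\psi(U)-c\operatorname{codim}U$. This function is bounded and submodular, with
$$r(\mathbb C^N)=0,\qquad r(U+L_g)-r(U)\le c.\tag{17}$$
Starting from $U_0=0$, choose $U_j\supsetneq U_{j-1}$ to minimize
$$\frac{r(U_j)-r(U_{j-1})}{\dim U_j-\dim U_{j-1}},$$
and call the minimum $\zeta_j$. Continue until $\mathbb C^N$ is reached.

The minimum is attained. Indeed, with $\zeta_j$ defined as the infimum, the function
$$F(U)=r(U)-r(U_{j-1})-\zeta_j(\dim U-\dim U_{j-1})$$
is nonnegative and submodular on subspaces containing $U_{j-1}$, and hence subadditive. Choose $V_l\supsetneq U_{j-1}$ with $F(V_l)\le2^{-l}$. The subspace $\sum_{l\ge p}V_l$ is a finite sum, has $F\le2^{1-p}$, and is eventually constant in $p$. Its final value is a minimizer. Moreover, $F(U_{j+1})\ge0$ shows that $\zeta_{j+1}\ge\zeta_j$.

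Let $j_0$ be the number of negative $\zeta_j$, so that $r(U_{j_0})\le r(0)$. Put $L=L_g+U_{j_0}$. For $j>j_0$, submodularity gives
$$\begin{aligned}r(L\cap U_j)-r(L\cap U_{j-1})&\ge r\big((L\cap U_j)+U_{j-1}\big)-r(U_{j-1})\\&\ge\zeta_j\big(d_g(U_{j-1})-d_g(U_j)\big).\end{aligned}$$
The left sides sum to $r(L)-r(U_{j_0})$, which is at most $c$ by (17). Put $\Delta_{j_0+1}=\zeta_{j_0+1}$ and $\Delta_j=\zeta_j-\zeta_{j-1}$ for larger $j$. These numbers are nonnegative. Summing by parts, summing over $g$ and using (6), we get
$$cG\ge\sum_{j>j_0}\Delta_j\sum_gd_g(U_{j-1})\ge\mu\sum_{j>j_0}\Delta_j\operatorname{codim}U_{j-1}=-\mu\,r(U_{j_0})\ge-\mu\,r(0).$$
Hence $\psi(0)\ge cN-cG/\mu$, and (15) proves (b). ∎

## Appendix B: Proof of Lemma 1

Allow $0\le s\le N$. Put $\alpha=Gs/N$ and
$$\mu_-=\min_{U\ne\mathbb C^N}\frac{\sum_gd_g(U)}{\operatorname{codim}U},\qquad\mu_+=\max_{U\ne0}\frac{\sum_g\dim(L_g\cap U)}{\dim U}.$$
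Any two generic matrices of the same size are related by a field automorphism of $\mathbb C$, which preserves all these dimensions. Moreover, the existence of a subspace with prescribed dimension and intersection dimensions is a constructible condition. Thus the dimensions that occur for generic matrices are those that occur on a dense Zariski-open set.

The function $\sum_gd_g(U)-\mu_-\operatorname{codim}U$ is nonnegative and submodular. Its zeros are therefore closed under intersection, and there is a smallest zero $W\ne\mathbb C^N$. Every permutation of the blocks is induced by an automorphism of $\mathbb C$, and this automorphism must fix $W$. Hence all $d_g(W)$ have the same value $s_0$.

We prove by induction on $N+s$ that $\mu_-$ and $\mu_+$ are the nearest points of $\Sigma_G$ at or below $\alpha$ and at or above $\alpha$. We use two symmetries of $\Sigma_G$. The first is $x\mapsto G-x$. The second, for $G\ge2$, is the decreasing involution $x\mapsto x/(x-1)$ of $[G/(G-1),G]$. For $G\ge4$, it exchanges $G-x_j$ with $x_{j+2}$ and $\beta$ with $G-\beta$. For $G=2,3$, the invariance follows by inspection.

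*Case 1: $\alpha\le1$.* The $L_g$ are in direct sum. Thus $\mu_-=0$ unless $\alpha=1$, when $\mu_-=1$. Also $\mu_+=1$ unless $s=0$, when $\mu_+=0$. This covers $G=1$.

*Case 2: $1<\alpha<G/(G-1)$.* The $L_g$ span $\mathbb C^N$, so $\mu_-\ge1$. The proper subspace $L_1+\dots+L_{G-1}$ gives equality. Any $G-1$ of the $L_g$ are in direct sum, so averaging gives $\mu_+\le G/(G-1)$. There is a nontrivial relation $\sum_g\mathbf v_g=\mathbf 0$ with $\mathbf v_g\in L_g$. All its terms are nonzero, and their span gives equality.

*Case 3: $2s>N$.* Replace each $L_g$ by its annihilator, of dimension $N-s<s$. This is an isomorphism of Grassmannians, and
$$\dim(L_g^\perp\cap U^\perp)=\operatorname{codim}U-d_g(U).$$
Hence $(\alpha,\mu_-,\mu_+)$ becomes $(G-\alpha,G-\mu_+,G-\mu_-)$. Induction and the first symmetry apply.

*Case 4: $G/(G-1)\le\alpha<2$.* Put $N'=Gs-N$, so that $s\le N'<N$. For the matrix $\mathbf H$ of the lemma, let the rows of $\mathbf H'$ be a basis of $\ker\mathbf H$. Then $\ker\mathbf H'=(\ker\mathbf H)^\perp$ for the standard bilinear form. The numbers $\mu_\pm$ of a full-rank matrix depend only on its kernel. We may therefore choose $\mathbf H$ so that both matrices have injective blocks and take the generic values $\mu_\pm$ and $\mu'_\pm$.

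Let $X=\bigoplus_gX_g\ne0$ range over direct sums of subspaces $X_g\subseteq\mathbb C^s$. Taking blockwise preimages of $U$ in the definitions gives
$$\frac1{\mu_+}=\min_X\frac{\dim\mathbf HX}{\dim X},\qquad\frac1{\mu'_-}=\max_X\frac{\operatorname{codim}\mathbf H'X^\perp}{\dim X}.$$
Since
$$\operatorname{codim}\mathbf H'X^\perp=\dim(X\cap\ker\mathbf H)=\dim X-\dim\mathbf HX,$$
we obtain $1/\mu_++1/\mu'_-=1$. Symmetrically, $1/\mu_-+1/\mu'_+=1$. As $Gs/N'=\alpha/(\alpha-1)$, induction and the second symmetry apply.

*Case 5: $2s\le N$ and $\alpha\ge2$.* Here $G\ge4$ and $\alpha(1-s/N)\ge1$, so $\alpha\in[\beta,G-\beta]$. Suppose that $\mu_-<\alpha$. Put $w=\dim W$ and $j=s-s_0$. Then $0<w<N$ and
$$\frac{s_0}{N-w}<\frac sN<\frac jw.$$
The $s$-dimensional subspaces meeting a fixed $W$ in dimension $j$ have codimension $j(N-w-s_0)$ in their Grassmannian. The choice of $W$ has $w(N-w)$ parameters. Since a generic configuration admits such a $W$, we must have $w(N-w)\ge Gj(N-w-s_0)$. This gives
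$$1\ge G\,\frac jw\Big(1-\frac{s_0}{N-w}\Big)>\alpha\Big(1-\frac sN\Big)\ge1,$$
a contradiction. Thus $\mu_-=\alpha$. Finally, $\sum_g\dim(L_g\cap U)=Gs-\sum_gd_g(U)\le\alpha\dim U$, so $\mu_+=\alpha$. ∎

## Appendix C: Proof of Proposition 1

Fix $0<\epsilon<1$.

*Step 1: A finite alphabet.* Choose an $\mathbb F$-basis of $\Gamma$. Let $\mathcal G\subset\mathbb F$ be the finite set of coordinates of the vectors $\mathbf h_iv_{i\sigma}$. Let $\Lambda_j$ be the additive group generated by the products of at most $j$ elements of $\mathcal G$, including the empty product. It is free abelian, and its rank $r_j\ge1$ grows at most polynomially. Hence we can fix $j$ with $r_{j+1}<(1+\epsilon)r_j$.

The symbols are the combinations of a fixed $\mathbb Z$-basis of $\Lambda_j$ with digits in $\{0,\dots,Q-1\}$. There are $A=Q^{r_j}$ symbols. A sum of symbols determines the integer sum of the digits in each position.

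Let $\mathcal D$ be the set of differences of outputs (8) for these symbols. Every coordinate of an element of $\mathcal D$ lies in $\Lambda_{j+1}$, with integer coefficients of size $O(Q)$ in a fixed basis. Fix $Q$ so large that each coordinate takes at most $A^{1+\epsilon}$ values. A $p$-dimensional $\mathbb F$-subspace of $\Gamma$ projects injectively onto some $p$ coordinates. Condition 2 therefore gives
$$|\mathcal D\cap V|\le A^{(1+\epsilon)\nu\dim V}\quad\text{for every complex subspace }V.\tag{18}$$

*Step 2: Layers.* Draw $\phi_1,\dots,\phi_J$ independently and uniformly from the unit disc. Suppose that $\mathbf d_1,\dots,\mathbf d_J\in\mathcal D$ span $V\ne0$. Select a basis of $V$ among them and condition on the remaining $\phi_l$. This gives
$$\Pr\Big(\Big\|\sum_l\phi_l\mathbf d_l\Big\|\le\eta\Big)\le C\eta^{2\dim V},$$
where $C$ depends only on the finite set $\mathcal D$.

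Only finitely many $V$ are spanned by subsets of $\mathcal D$, and each is spanned by at most $|\mathcal D\cap V|^J$ sequences. By (18) and a union bound, there is $c_0>0$, independent of $J$, and a choice of the $\phi_l$ such that
$$\Big\|\sum_l\phi_l\mathbf d_l\Big\|^2\ge c_0A^{-(1+\epsilon)\nu J}\tag{19}$$
for every nonzero sequence in $\mathcal D^J$.

Take
$$J=\Big\lfloor\frac{(1-\epsilon)\log\rho}{(1+\epsilon)\nu\log A}\Big\rfloor.$$
In each slot, WD $i$ sends
$$\frac{\sqrt\rho}{C'J}\sum_{l=1}^J\phi_l\sum_\sigma v_{i\sigma}u_{i\sigma l},$$
where the constant $C'$ enforces the power constraint. By (19), different sequences of layer outputs are received at squared distance at least a constant times $\rho^\epsilon/J^2$. Nearest-point decoding therefore fails with probability smaller than every power of $1/\rho$. By condition 1, correct decoding gives all the digit sums.

*Step 3: Distortion.* Each class carries $TRJr_j$ digits. WD $i$ sends the first $p=\lfloor TRJr_j/(K-1)\rfloor$ base-$Q$ digits of each of the first $K-1$ entries of $\omega_i^k\mathbf q_i^k$. The PS adds the digit sums with their place values, obtains the last entry by normalization, and clips all entries to $[0,1]$. The MSE is $O(Q^{-2p})$ plus a constant times the failure probability. Its exponent is at least
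$$\frac{2TR}{(K-1)\nu}\cdot\frac{1-\epsilon}{1+\epsilon}.$$
Letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Proposition 2

The output (8) is the value at $z=t$ of
$$\boldsymbol\gamma(z)=\sum_{i,\sigma}\frac{u_{i\sigma}\mathbf p_i(z)}{\lambda_{i\sigma}(z-a_\sigma)}=\sum_\sigma\frac{S_\sigma\mathbf b_\sigma}{z-a_\sigma}+\mathbf r(z),\qquad S_\sigma=\sum_iu_{i\sigma}.\tag{20}$$
Here $\mathbf r$ is a polynomial with $\deg\mathbf r<\delta$ and $\deg\bar{\mathbf r}<\delta-m$. Since $t$ is transcendental over $\mathbb F$, the value $\boldsymbol\gamma(t)$ determines the rational function, and hence its residues. Condition 3 implies $\mathbf b_\sigma\ne\mathbf 0$. This proves the first condition of Proposition 1.

For the second, choose coordinates over $\mathbb F$ in which $W$ is spanned by the first $\dim W$ basis vectors. Multiply the remaining coordinates of $\boldsymbol\gamma$ by $z^m$ to obtain $\tilde{\boldsymbol\gamma}$. Its Laurent expansion at infinity has degree at most $\delta-1$.

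Suppose that this degree is less than $-\kappa$. Then $\mathbf r=\mathbf 0$. Expanding $1/(z-a)=\sum_{j\ge0}a^jz^{-j-1}$ also gives $\sum_\sigma S_\sigma\Psi(a_\sigma,\mathbf b_\sigma)=\mathbf 0$. Condition 3 forces $\boldsymbol\gamma=\mathbf 0$. Every nonzero $\tilde{\boldsymbol\gamma}$ therefore has one of the $\delta+\kappa$ degrees $-\kappa,\dots,\delta-1$.

Filter $\Gamma\cap V$ by this degree. Each successive quotient embeds in $\mathbb F^N$ through the leading coefficient. If several functions $\tilde{\boldsymbol\gamma}$ have independent leading coefficients, one of their maximal minors is a nonzero element of $\mathbb F(z)$. This minor does not vanish at $t$, so the corresponding vectors $\boldsymbol\gamma(t)$ are independent over $\mathbb C$. Each quotient thus has dimension at most $\dim V$, and $\dim_{\mathbb F}(\Gamma\cap V)\le(\delta+\kappa)\dim V$. ∎

## Appendix E: Proof of Theorem 2

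We apply Proposition 2 with $m=0$ and $W=0$. In this appendix and the next, $t$ is transcendental over $\mathbb Q(\mathbf H)$. We use the following count of transcendence degrees.

(∗) If $\mathbb F$ is algebraic over a field generated over $\mathbb Q$ by $MN$ numbers, and $\mathbb F(t)$ contains all entries of $\mathbf H$, then those numbers and $t$ are algebraically independent.

Indeed, $\mathbb F(t)$ contains $\mathbb Q(\mathbf H,t)$, which has transcendence degree $MN+1$.

*Case 1: $n=N$.* Give class $k$ the $R=N$ streams $(k,l)$, $1\le l\le N$, with distinct rational nodes $a_{k,l}$. Let $\mathbf b_{k,l}$ be the $l$-th standard basis vector. Define the $l$-th entry of $\mathbf p_i$ by
$$p_{i,l}(z)=f_{i,l}\prod_{k\in\mathcal C_i}\ \prod_{l'\ne l}(z-a_{k,l'}),\tag{21}$$
where $f_{i,l}\ne0$ is chosen so that $\mathbf p_i(t)=\mathbf h_i$. Let $\mathbb F$ be generated by the $f_{i,l}$. By (∗), $t$ is transcendental over $\mathbb F$.

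For $k\in\mathcal C_i$, the vector $\mathbf p_i(a_{k,l})$ has exactly one nonzero entry, the $l$-th. Condition 3 holds with $\kappa=K$, since each direction gives a $K\times K$ Vandermonde matrix. With $\delta=c(N-1)$, the load is $(K+c(N-1))/N=\bar\tau$.

*Case 2: $n<N$.* Add dummy WDs, each holding one class, until every class has $n$ holders. Choose their channels so that the enlarged $\mathbf H$ is generic, and let $M$ count them too. They use only zero symbols and therefore transmit nothing.

Give each class $R=nN$ streams, and let each of its holders *lead* $N$ of them. The other holders *follow*. Write $j(\sigma)$ for the leader of $\sigma$. WD $i$ leads at most $cN$ streams and follows $\delta_i=|\mathcal C_i|(n-1)N$ streams. Put $\kappa=\max\{cN,Kn\}$.

We use Rado's theorem [18]: from finitely many sets of vectors one can select linearly independent representatives if and only if every $p$ of the sets together span at least $p$ dimensions.

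Fix rational vectors $\mathbf f_1^0,\dots,\mathbf f_M^0$ such that any $N$ or fewer are independent. As $a$ varies, $\Psi(a,\mathbf f_j^0)$ spans $(\mathbb C\mathbf f_j^0)^\kappa$. A set of streams with $p$ distinct leaders has size at most
$$\min\{pcN,KnN\}\le\kappa\min\{p,N\}.$$
By Rado's theorem, the vectors $\Psi(a_\sigma,\mathbf f^0_{j(\sigma)})$ are independent for some nodes. Independence is Zariski-open, so we can take the nodes rational, distinct and nonzero.

For a scalar $\xi$ and a matrix $\mathbf F=[\mathbf f_1,\dots,\mathbf f_M]$, consider the square linear system
$$\deg\mathbf p_i\le\delta_i,\qquad\mathbf p_i(0)=\mathbf f_i,\qquad\mathbf p_i(a_\sigma)=\xi\,\mathbf p_{j(\sigma)}(a_\sigma)\ \text{ if }i\text{ follows }\sigma.\tag{22}$$
Put $\mathbf b_\sigma=\mathbf p_{j(\sigma)}(a_\sigma)$. At $\xi=0$, the unique solution is $\mathbf p_i(z)=\mathbf f_i\prod(1-z/a_\sigma)$, with the product over the streams that $i$ follows. Each $\mathbf b_\sigma$ is then a nonzero multiple of $\mathbf f_{j(\sigma)}$.

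By continuity, we can fix a small rational $\xi\ne0$ such that (22) is nonsingular and condition 3 holds at $\mathbf F=[\mathbf f_1^0,\dots,\mathbf f_M^0]$. The relevant minor is a nonzero polynomial in $\mathbf F$ with rational coefficients. Condition 3 therefore holds for every generic $\mathbf F$.

The system acts identically on each antenna coordinate. Its solution is thus $[\mathbf p_1,\dots,\mathbf p_M]=\mathbf F\mathbf P(z)$, where $\mathbf P\in\mathbb Q[z]^{M\times M}$ and $\mathbf P(0)=\mathbf I$. Set $\mathbf F=\mathbf H\mathbf P(t)^{-1}$ and $\mathbb F=\mathbb Q(\mathbf F)$. By (∗), $\mathbf F$ is generic and $t$ is transcendental over $\mathbb F$. Proposition 2 applies with $\lambda_{i\sigma}\in\{1,\xi\}$ and $\delta=c(n-1)N$. The load is
$$\frac{c(n-1)N+\max\{cN,Kn\}}{nN}=\bar\tau.$$

*Optimality.* Since $\bar\tau<c+K/N$, Theorem 1(a) gives the factor of two. It also gives optimality when $\bar\tau=c$. Under the second condition of the theorem, Lemma 1 gives (6) with $\mu=Gn/N$. Theorem 1(b) then shows that $c+K/N-c/n$ is necessary. The last assertion is the case $G=1$, $n=N$. ∎

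## Appendix F: Proof of Theorem 3

If $s\ge N$, then $\mu=G$, and the last assertion of Theorem 2 gives (12). If $M\le N$, then $\mu=1$ and $K/N\le c/s$, so Theorem 2 again gives (12). Assume from now on that $s<N<M$. Lemma 1 and Theorem 1(b) show that (12) is necessary. We prove that it is achievable.

*Step 1: Parameters.* Each cluster subspace $L_g$ has $s(N-s)$ affine coordinates in its Grassmannian. Let $\mathbb F_0\subset\mathbb C$ be the algebraic closure of the field generated by these coordinates for all $g$.

Take $W$ from Lemma 1. Put $s_0=d_g(W)$ and $N_0=\operatorname{codim}W$, so that $\mu=Gs_0/N_0\ge1$. The subspaces with these values of $d_g$ and codimension form a nonempty constructible set defined over $\mathbb F_0$. Since $\mathbb F_0$ is algebraically closed, we may take $W$ defined over $\mathbb F_0$. Set
$$m=cN,\qquad\delta=s_0m,\qquad\kappa=c(Gs_0-N_0),\qquad R=s_0N.$$
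Each cluster has $cR=\delta$ streams. We choose $(a_\sigma,\mathbf b_\sigma)\in\mathbb C\times L_g$ for each stream of cluster $g$, subject to two nonempty Zariski-open conditions.

*Step 2: Independence.* As $(a,\mathbf b)$ ranges over $\mathbb C\times L_g$, the vectors (9) span $L_g^\kappa\oplus\bar L_g^m$. For a set $B$ of clusters, put $L_B=\sum_{g\in B}L_g$. By Rado's theorem, condition 3 of Proposition 2 can be met if
$$\kappa\dim L_B+m\dim\bar L_B\ge|B|\delta\quad\text{for all }B.\tag{23}$$

If $L_B=\mathbb C^N$, the left side is $\kappa N+mN_0=G\delta$. Otherwise genericity gives $\dim L_B=|B|s$, and
$$\kappa\dim L_B=|B|\delta\Big(1-\frac1\mu\Big)\frac{Gs}N\ge|B|\delta\Big(1-\frac1\mu\Big).$$
Applying (6) to $U=W+L_B$ gives
$$\mu(N_0-\dim\bar L_B)\le(G-|B|)s_0,$$
so $m\dim\bar L_B\ge|B|\delta/\mu$. Adding the two bounds proves (23).

*Step 3: Interpolation.* Fix a cluster $g$ and a vector $\mathbf f\in L_g$. Seek a polynomial $\mathbf p$ with coefficients in $L_g$, and scalars $\lambda_\sigma$ for the streams of this cluster, such that
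$$\deg\mathbf p\le\delta,\quad\deg\bar{\mathbf p}\le\delta-m,\quad\mathbf p(0)=\mathbf f,\quad\mathbf p(a_\sigma)=\lambda_\sigma\mathbf b_\sigma.\tag{24}$$
The polynomial has $s(\delta+1)-s_0m$ free coefficients, and there are $\delta=s_0m$ scalars. There are $s(\delta+1)$ equations, so the system is square.

We require that the system be nonsingular and that each $\lambda_\sigma$ be a nonzero linear functional of $\mathbf f$. This is a Zariski-open condition. To see that it can be met, choose a basis $\mathbf e_1,\dots,\mathbf e_s$ of $L_g$ whose last $s-s_0$ vectors span $L_g\cap W$. Take distinct nonzero nodes, and give each of the directions $\mathbf e_1,\dots,\mathbf e_{s_0}$ to $m$ streams.

Coordinate $j$ of $\mathbf p$ must then vanish at $\delta-m$ nodes if $j\le s_0$, and at $\delta$ nodes otherwise. These numbers equal the respective degree bounds. The unique solution is therefore
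$$p_j(z)=f_j\prod_{\sigma:\ \mathbf b_\sigma\ne\mathbf e_j}(1-z/a_\sigma),$$
and each $\lambda_\sigma$ is a nonzero multiple of a coordinate of $\mathbf f$.

*Step 4: The field.* The open sets of Steps 2 and 3 intersect. Choose a point of the intersection with coordinates in $\mathbb F_0$ and with all nodes distinct. The solution of (24) is $\mathbf p(z)=\mathbf P_g(z)\mathbf f$, where $\mathbf P_g$ is a polynomial endomorphism of $L_g$, defined over $\mathbb F_0$, with $\mathbf P_g(0)=\mathbf I$. Since $t$ is transcendental over $\mathbb F_0$, the map $\mathbf P_g(t)$ is invertible. For WD $i$ in cluster $g$, put
$$\mathbf f_i=\mathbf P_g(t)^{-1}\mathbf h_i,\qquad\mathbf p_i(z)=\mathbf P_g(z)\mathbf f_i.$$

Let $\mathbb F$ be generated over $\mathbb F_0$ by the $Gs^2$ coordinates of the $\mathbf f_i$ in $\mathbb F_0$-bases of the $L_g$. Since $Gs(N-s)+Gs^2=MN$, (∗) applies. It shows that $t$ is transcendental over $\mathbb F$ and that these coordinates are algebraically independent over $\mathbb F_0$. In particular, $\lambda_{i\sigma}=\lambda_\sigma(\mathbf f_i)\ne0$.

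All conditions of Proposition 2 now hold. By Proposition 1, the load
$$\frac{\delta+\kappa}R=c+\frac{c(Gs_0-N_0)}{s_0N}=c+\frac KN\Big(1-\frac1\mu\Big)$$
is achievable. ∎

## References

[1] Z. Hu, J. Yan, Y.-J. A. Zhang, J. Zhang, and K. B. Letaief, "Optimal transceiver design in over-the-air federated distillation," arXiv:2507.15256, 2025.

[2] E. Jeong, S. Oh, H. Kim, J. Park, M. Bennis, and S.-L. Kim, "Communication-efficient on-device machine learning: Federated distillation and augmentation under non-IID private data," arXiv:1811.11479, 2018.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] Q. Lan, H. S. Kang, and K. Huang, "Simultaneous signal-and-interference alignment for two-cell over-the-air computation," *IEEE Wireless Commun. Lett.*, vol. 9, 2020.

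[6] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[7] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] M. A. Maddah-Ali, "On the degrees of freedom of the compound MISO broadcast channels with finite states," in *Proc. IEEE ISIT*, 2010.

[9] J. Hachem, U. Niesen, and S. N. Diggavi, "Degrees of freedom of cache-aided wireless interference networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

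[12] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] Z. Jia, H. Sun, and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[14] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[15] S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, "On sums of projections," *Funct. Anal. Appl.*, vol. 36, 2002.

[16] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou, "Constructing tight fusion frames," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[17] C. Wang, T. Gou, and S. A. Jafar, "Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

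[18] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
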